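\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\z}{z_{1:n}}
\newcommand{\Rp}{\mathrm{R}}
\newcommand{\Rm}{\overline{\mathrm{R}}}
\newcommand{\smp}{\pi_{\widehat\omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Risk of the shrinkage semi-modular posterior:\\ a short proof and a correction}
\author{Claude}
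\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Bayesian model is assembled from modules and one of them is in doubt, the cut posterior gives up efficiency in return for protection against bias. Frazier and Nott mix the cut and full posteriors with a James--Stein weight. Their main theorem asserts that the mixture has no larger asymptotic risk than the cut posterior and, when the bias is large enough, than the full posterior. We give a short, self-contained proof of a corrected form of this theorem. It consists of two integrations by parts and uses no Bernstein--von Mises theorem. A correction is unavoidable, because both parts of the printed theorem fail in a Gaussian model. Both hold, strictly and for the whole stated range of the tuning constant, once risk is evaluated at the posterior mean and the loss satisfies an orthogonality condition. That condition is necessary and sufficient for dominance over the cut posterior mean.
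\end{abstract}

\section{Introduction}

Large statistical models are often built by joining smaller ones, and the pieces rarely deserve equal trust. Bayes' rule lets a poor module distort inference on every parameter that it shares with a sound one. Cutting feedback prevents this by learning the shared parameter from the sound module alone \citep{liu2009,plummer2015}. Useful information is lost in the process, which led \cite{carmona2020} to introduce semi-modular posteriors (SMPs) lying between the cut and full posteriors.

\cite{fn2023}, hereafter FN, study an SMP that mixes the two posteriors with a James--Stein weight. Their Theorem~1 compares its risk with that of each component under local misspecification. The argument, which is the only one for this theorem that we know of, passes through six lemmas, a lengthy block-matrix calculation, and two imported Bernstein--von Mises theorems, one of them for the cut posterior. For theorems of the latter kind see \cite{fn2024} and \cite{pompe2021}.

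This paper makes two contributions. The first is a much shorter proof. One integration by parts, in the parameter, shows that both posterior means solve linearized likelihood equations, from which their joint limit can be read off. A second, in the limiting Gaussian variable, gives the risk inequality. Nothing is taken from the lemmas of FN, and neither posterior is approximated by a normal distribution.

The second contribution concerns the statement. \emph{We do not prove Theorem~1 of FN as printed, because it is false.} We prove both of its conclusions for the risk of the posterior mean, which is the quantity that FN's proof works with, under one extra condition on the loss. We then show that neither change can be dispensed with. We also make explicit some regularity conditions that FN's argument uses without listing.

The tools have a history. The Gaussian step is the argument of \cite{stein1981}, and the permitted range of the tuning constant goes back to \cite{bock1975}. Shrinkage of an unbiased estimator towards a biased one is due to \cite{green1991}. The closest asymptotic results are those of \cite{hansen2016,hansen2017} and \cite{cheng2019}, and the independence that we exploit is that of \cite{hausman1978}. Integration by parts under a posterior was used by \cite{woodroofe1992} to derive expansions. \cite{rosa2026} combines it with a cutoff function to study Bernstein--von Mises theorems and posterior bias. Our simplification comes from applying that device to the cut posterior one module at a time.

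Section~\ref{sec:setup} sets out the model and the joint limit of the two means, and Section~\ref{sec:smi} defines the SMP. Section~\ref{sec:risk} contains the theorem and its converse, Section~\ref{sec:example} the counterexample, and Section~\ref{sec:disc} a brief discussion. All proofs are in the appendix.

\section{Setup and the Cut Posterior}\label{sec:setup}

\subsection{Setup}

The observations $\z$ are modelled as independent with density $f(z\mid\theta)=f_1(z\mid\theta_1)f_2(z\mid\theta)$, where $\theta=(\theta_1,\theta_2)\in\Theta_1\times\Theta_2\subseteq\mathbb{R}^{d_1}\times\mathbb{R}^{d_2}$. All vectors are columns. The prior is $\pi(\theta)=\pi(\theta_1)\pi(\theta_2\mid\theta_1)$. With $\ell=\sum_i\log f(z_i\mid\cdot)$ and $\ell_p=\sum_i\log f_1(z_i\mid\cdot)$, the full posterior is $\pi_\full(\theta\mid\z)\propto e^{\ell(\theta)}\pi(\theta)$. The cut posterior keeps its conditional law of $\theta_2$ and changes the marginal law of $\theta_1$:
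\[
\pi_\cut(\theta\mid\z)=\pi_\cut(\theta_1\mid\z)\,\pi_\full(\theta_2\mid\theta_1,\z),\qquad
\pi_\cut(\theta_1\mid\z)\propto e^{\ell_p(\theta_1)}\pi(\theta_1).
\]
The two posterior means are $\overline\theta_\full$ and $\overline\theta_\cut$.

Let $\E_0$ denote expectation under $f(\cdot\mid\theta_0)$. Let $s=(s_1,s_2)$ and $s_p$ be the gradients of $\log f$ and $\log f_1$ at $\theta_0$, and let $\I=(\I_{jk})$ and $\I_p$ be minus their expected Hessians. Put
\[
\I_{11.2}=\I_{11}-\I_{12}\I_{22}^{-1}\I_{21},\quad
W=\I_p^{-1}-\I_{11.2}^{-1},\quad
B=\begin{pmatrix}I_{d_1}\\-\I_{22}^{-1}\I_{21}\end{pmatrix},\quad
\M=BWB^\top .
\]
This $\M$ is the matrix that FN define block by block.

\subsection{The Effect of Local Misspecification}

\begin{assumption}[Local misspecification]\label{ass:miss}
For all large $n$, the observations are independent with density $f(z\mid\theta_0)\{1+\delta(z)/\sqrt n\}$, where $\E_0\delta=0$, $\E_0\delta^2<\infty$ and $\E_0[s_p\delta]=0$.
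\end{assumption}

This is the design of FN's Assumption~2, with $\delta$ in place of their $\psi^\top\zeta$, which their proofs take to be bounded. Expectation under this law is written $\E_n$, and stochastic limits refer to it unless we say otherwise. Define
\[
\eta=(\eta_1,\eta_2)=\E_0[s\delta],\qquad b=(0,\ \I_{22}^{-1}\eta_2),\qquad \mu=b-\I^{-1}\eta .
\]

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{ass:miss} and the regularity conditions of Appendix~\ref{app:reg},
\[
\sqrt n\,(\overline\theta_\cut-\theta_0,\ \overline\theta_\full-\theta_0)\Rightarrow(X,Y),\qquad X=Y+D,
\]
where $Y\sim N(\I^{-1}\eta,\I^{-1})$ and $D\sim N(\mu,\M)$ are independent, and $\mu\in\range(\M)$.
\end{lemma}

\begin{remark}
The idea is that a score has posterior mean close to zero and is close to linear in $\theta$. Under the cut posterior this applies to $\nabla_{\theta_1}\ell_p$ marginally and to $\nabla_{\theta_2}\ell$ conditionally on $\theta_1$. The normalizing constant of the conditional law, which is the awkward term in the asymptotics of cut posteriors, never has to be expanded. Note that $\E X=b$: cutting removes the bias in $\theta_1$, but not the bias in $\theta_2$.
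\end{remark}

\section{Semi-Modular Inference}\label{sec:smi}

For $\omega\in[0,1]$, the SMP of FN and its mean are
\[
\pi_\omega=(1-\omega)\pi_\cut+\omega\pi_\full,\qquad
\overline\theta(\omega)=\overline\theta_\cut-\omega(\overline\theta_\cut-\overline\theta_\full).
\]
The weight is tuned to a loss $q$, of which we ask less than FN's Assumption~3 does.

\begin{assumption}\label{ass:loss}
The function $q(\cdot,\theta_0)$ is nonnegative, vanishes at $\theta_0$, and is twice continuously differentiable near $\theta_0$. Its Hessian at $\theta_0$ is $\Upsilon=(\Upsilon_{jk})$.
\end{assumption}

Write $\langle x,y\rangle_\Upsilon=x^\top\Upsilon y$ and $\|x\|_\Upsilon^2=x^\top\Upsilon x$. The shrinkage SMP is $\smp$, where
\[
\widehat\omega=\min\left\{1,\ \frac{\gamma_n}{n(\overline\theta_\cut-\overline\theta_\full)^\top\Upsilon_n(\overline\theta_\cut-\overline\theta_\full)}\right\}.
\]
Here $\gamma_n>0$, the matrix $\Upsilon_n$ is positive semi-definite, and $\gamma_n\to\gamma>0$ and $\Upsilon_n\to\Upsilon$ in probability. FN take $\Upsilon_n$ to be the Hessian of the loss at $\overline\theta_\cut$.

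\section{Measuring Accuracy Through Risk}\label{sec:risk}

Two risks have to be kept apart:
\begin{align*}
\Rp(\pi_\omega)&=\lim_{\nu\to\infty}\liminf_{n\to\infty}\E_n\min\Big\{n\int q(\theta,\theta_0)\,\pi_\omega(\theta\mid\z)\dt\theta,\ \nu\Big\},\\
\Rm(\pi_\omega)&=\lim_{\nu\to\infty}\liminf_{n\to\infty}\E_n\min\big\{n\,q(\overline\theta(\omega),\theta_0),\ \nu\big\}.
\end{align*}
FN state their theorem for the posterior risk $\Rp$. Their proof, the simulation in their Section~3.2 and their conclusion about inadmissible point estimators all concern the risk of the posterior mean, whose asymptotic form is $\Rm$.

\subsection{The Risk of the Shrinkage SMP}

Let $T=\tr\Upsilon\M$, let $\lambda$ be the largest eigenvalue of $\Upsilon\M$, and let
\[
\mathcal{E}=\{\eta:\ \|\I^{-1}\eta\|_\Upsilon^2-\|b\|_\Upsilon^2\ge T\}.
\]
Theorem~1 of FN asserts that if $0<\gamma\le2(T-2\|\Upsilon\M\|)$, then
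\begin{equation}\label{eq:claim}
\sup_\eta\{\Rp(\smp)-\Rp(\pi_\cut)\}\le0
\qquad\text{and}\qquad
\sup_{\eta\in\mathcal{E}}\{\Rp(\smp)-\Rp(\pi_\full)\}\le0 .
\end{equation}
Since $\lambda\le\|\Upsilon\M\|$ for every submultiplicative norm, the range of $\gamma$ below contains theirs.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:miss}--\ref{ass:loss} and the conditions of Appendix~\ref{app:reg} hold, and that $0<\gamma\le2(T-2\lambda)$. For every $\eta$ with $\M\Upsilon b=0$:

\noindent(i) $\Rm(\smp)<\Rm(\pi_\cut)$;

\noindent(ii) $\Rm(\smp)<\Rm(\pi_\full)$ if $\eta\in\mathcal{E}$.

\noindent In particular, both inequalities in \eqref{eq:claim} hold for $\Rm$ whenever
\begin{equation}\label{eq:orth}
W(\Upsilon_{12}-\I_{12}\I_{22}^{-1}\Upsilon_{22})=0 .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:orth} says that any bias of the cut posterior mean is $\Upsilon$-orthogonal to the directions in which shrinkage moves it. It holds for Kullback--Leibler loss, where $\Upsilon=\I$, for every loss that involves $\theta_1$ only, and for squared error when $\I_{12}=0$. When $\eta_2=0$, parts (i) and (ii) hold for every loss.
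\end{remark}

No weaker condition on the loss will do.

\begin{theorem}\label{thm:converse}
Suppose that Assumption~\ref{ass:loss} and the conditions of Appendix~\ref{app:reg} hold, and that \eqref{eq:orth} fails. Then for every $\gamma>0$, the supremum of $\Rm(\smp)-\Rm(\pi_\cut)$ over bounded $\delta$ satisfying Assumption~\ref{ass:miss} is $+\infty$.
\end{theorem}

\section{A Gaussian Example}\label{sec:example}

Let $z=(x,y,y')$ have independent components
\[
x\sim N(\theta_1,I_9),\qquad y\sim N(\theta_1,I_9),\qquad y'\sim N(\theta_1+\theta_2,I_9),
\]
with $x$ forming the first module. Take a standard normal prior, $\theta_0=0$, $\gamma_n=1$, and
\[
q(\theta,\theta_0)=\tfrac12\|\theta-\theta_0\|_\Upsilon^2,\qquad \Upsilon_n=\Upsilon=\diag(A,A),\qquad A=\diag(2,1,\dots,1).
\]
Let $\delta=(k/\phi-1)/2$, where $\phi$ is the standard normal density of $(y,y')$ and $k$ is any bounded, compactly supported density of $(y,y')$. Then $\delta$ is bounded, at least $-1/2$, and independent of $x$. Here $W=I_9/2$ and $\I_{12}=\I_{22}=I_9$, so $T=10$, and $\Upsilon\M$ has operator norm $2$ and Frobenius norm $\sqrt{12}$. The hypotheses of FN's Theorem~1 are thus met with either norm.

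\begin{proposition}\label{prop:example}
In this example:

\noindent(a) both inequalities in \eqref{eq:claim} are false, even if $\eta$ is restricted by $\eta_2=0$;

\noindent(b) without that restriction, both are also false with $\Rm$ in place of $\Rp$.
\end{proposition}

\begin{remark}
The two parts correspond to two steps in Appendix~C.3 of FN. The first step replaces the posterior expected loss by the loss at the posterior mean. However, a mixture that puts weight $\gamma/Q$ on a component at a large squared distance $Q$ gains about $\gamma$ in spread, while its mean barely moves. The second step applies Stein's identity to a Gaussian vector that has not been centered, and so loses the last term of \eqref{eq:diff} below.
\end{remark}

\section{Discussion}\label{sec:disc}

FN's conclusion about point estimation survives. If $T>2\lambda$ and \eqref{eq:orth} holds, shrinkage improves on the cut posterior mean under every local misspecification. The corresponding conclusion for the mixture as a distribution does not survive, and the cause is its extra spread. One can avoid this by translating the cut posterior so that its mean is $\overline\theta(\widehat\omega)$. For quadratic loss, and when $n$ times the cut posterior covariance converges in probability to a constant, the translation changes $\Rp$ by exactly $\Rm(\smp)-\Rm(\pi_\cut)$, so Theorem~\ref{thm:main}(i) applies to it.

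\appendix
\setcounter{assumption}{0}
\setcounter{lemma}{0}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Regularity Conditions and Proofs}

We write $|\cdot|$ for the Euclidean norm and $\Pi[g]$ for the integral of $g$ under a law $\Pi$. The proof of Theorem~\ref{thm:main} uses only Lemmas~\ref{lem:parts} and~\ref{lem:limit}.

\subsection{Regularity Conditions}\label{app:reg}

\begin{assumption}\label{ass:local}
The point $\theta_0$ is interior. Near $\theta_0$, the functions $\log f$ and $\log f_1$ are twice continuously differentiable for almost every $z$, with Hessians bounded by an $\E_0$-integrable function. The matrices $\I$ and $\I_p$ are positive definite. The densities $\pi(\theta_1)$ and $\pi(\theta_2\mid\theta_1)$ are positive and continuous at $\theta_0$.
\end{assumption}

\begin{assumption}\label{ass:info}
$\E_0s=0$, $\E_0s_p=0$, $\E_0ss^\top=\I$, $\E_0s_ps_p^\top=\I_p$ and $\E_0s_ps^\top=(\I_p\ \ 0)$.
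\end{assumption}

\begin{assumption}\label{ass:tail}
When $\delta=0$, both the cut and the full posterior satisfy, for every $r>0$,
\[
\sqrt n\;\Pi\big[\,|\theta-\theta_0|\,\ind\{|\theta-\theta_0|>r\}\big]=o_p(1).
\]
\end{assumption}

\begin{remark}
Assumption~\ref{ass:info} holds when $f_1$ is a density for $x$, $f_2$ is a conditional density for $y$ given $x$, and one may differentiate twice under the integral sign. The first four identities are then Bartlett's, and the last holds because $s-(s_p,0)$ has mean zero given $x$. FN use the same identities. We list them because they can fail for an arbitrary factorization, as one sees by moving $f_1^{1/2}$ into $f_2$.

FN's Appendix~C.1 puts no condition on the prior, so it does not ensure that posterior means exist. Assumption~\ref{ass:tail} is a consistency condition that fills this gap. It is implied by the moment-weighted Bernstein--von Mises statements that their proof imports, and Lemma~\ref{lem:tail} derives it from primitive conditions.
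\end{remark}

\subsection{Preliminary Results}

Given constants $K_n\to\infty$, define the cutoff $\chi(x)=\min\{1,(2-|x|/K_n)_+\}$ in any dimension.

\begin{lemma}\label{lem:parts}
Let $\Pi_n$ be random laws for $u=(a,v)$, where $a$ may be absent, under which $v$ given $a$ has density proportional to $\rho_n(u)e^{L_n(u)}$. Suppose that, on the ball $|u|\le2K_n$, the function $L_n$ is continuously differentiable and, uniformly,
\[
\rho_n\to1,\qquad \nabla_vL_n(u)=Z_n-Ga-Hv+o_p(1)|u|,
\]
where $Z_n=O_p(1)$, the matrices $G,H$ are fixed and $H$ is positive definite. Suppose also that $\Pi_n[|u|\ind\{|u|>K_n\}]=o_p(1)$ and $\Pi_n[|a|^2\chi(a)]=O_p(1)$. Then
\[
\Pi_n[|u|^2\chi(u)]=O_p(1)\qquad\text{and}\qquad G\,\Pi_n[a]+H\,\Pi_n[v]=Z_n+o_p(1).
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{ass:local} hold, let $\delta=0$, and let the prior be proper with finite mean. Suppose that for $L\in\{\ell,\ell_p\}$ and each $r>0$ there is $c>0$ such that, with probability tending to one, $L-L(\theta_0)\le-cn$ wherever the argument of $L$ is more than $r$ from its true value. Suppose also that $\int\Pi_\full[\,|\theta_2|\mid\theta_1]\,\pi(\theta_1)\dt\theta_1\le e^{o_p(n)}$, as is the case for bounded $\Theta_2$. Then Assumption~\ref{ass:tail} holds.
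\end{lemma}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
We begin with two standard facts about local alternatives. The likelihood ratio of the sample against $\delta=0$ has second moment $(1+\E_0\delta^2/n)^n\le\exp(\E_0\delta^2)$. By Cauchy--Schwarz, anything that is $o_p(1)$ for $\delta=0$ is therefore $o_p(1)$ under Assumption~\ref{ass:miss}. Next, if $\E_0g=0$ and $\E_0g^2<\infty$, then $\E_ne^{ig/\sqrt n}=1+(i\E_0[g\delta]-\E_0g^2/2)/n+o(1/n)$. Hence, for a vector $g$ of such functions,
\begin{equation}\label{eq:clt}
S_n(g):=n^{-1/2}\textstyle\sum_jg(z_j)\Rightarrow N(\E_0[g\delta],\ \E_0gg^\top).
\end{equation}

Put $u=\sqrt n(\theta-\theta_0)$, and let $X_n$ and $Y_n$ be its cut and full posterior means. Letting $r\to0$ slowly in Assumption~\ref{ass:tail} gives $K_n\to\infty$ with $K_n=o(\sqrt n)$ and $\Pi[|u|\ind\{|u|>K_n\}]=o_p(1)$ for both posteriors. By the law of large numbers and dominated convergence, the Hessians of $\ell$ and $\ell_p$ with respect to $u$ and $u_1$ tend in probability to $-\I$ and $-\I_p$, uniformly on $|u|\le2K_n$. On that ball, then,
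\[
\nabla_u\ell=S_n(s)-\I u+o_p(1)|u|,\qquad \nabla_{u_1}\ell_p=S_n(s_p)-\I_pu_1+o_p(1)|u_1| .
\]
Apply Lemma~\ref{lem:parts} three times, with $\rho_n$ the relevant prior divided by its value at $\theta_0$: to the full posterior with $v=u$, to the cut marginal with $v=u_1$, and to the cut posterior with $(a,v)=(u_1,u_2)$. The second application supplies the moment bound on $a$ that the third needs. With $s_\cut=(s_p,s_2)$, the result is
\begin{equation}\label{eq:linear}
\I Y_n=S_n(s)+o_p(1),\qquad JX_n=S_n(s_\cut)+o_p(1),\qquad
J=\begin{pmatrix}\I_p&0\\ \I_{21}&\I_{22}\end{pmatrix}.
\end{equation}

By \eqref{eq:clt}, $(X_n,Y_n)$ has a Gaussian limit $(X,Y)$ with $\E X=J^{-1}(0,\eta_2)=b$ and $Y\sim N(\I^{-1}\eta,\I^{-1})$. Assumption~\ref{ass:info} gives $\E_0s_\cut s^\top=J$, so $\Cov(X,Y)=\I^{-1}=\Var Y$. Thus $D=X-Y$ is independent of $Y$, and $\Var D_1=\Var X_1-\Var Y_1=W$. The two systems in \eqref{eq:linear} share their second block row, so $\I_{21}D_1+\I_{22}D_2=0$. This says $D=BD_1$, whence $\Var D=\M$. Finally, $g=J^{-1}s_\cut-\I^{-1}s$ has $\E_0gg^\top=\M$, so $g$ lies in $\range(\M)$ almost surely, and so does $\mu=\E_0[g\delta]$.
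\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\|D\|_\Upsilon^2$ and $\omega=\gamma/\max\{\gamma,Q\}$. Lemma~\ref{lem:limit}, Taylor's theorem and the continuous mapping theorem give $2n\,q(\overline\theta(\widehat\omega),\theta_0)\Rightarrow\|X-\omega D\|_\Upsilon^2$. The trimmed loss is bounded, so its expectation converges. Letting $\nu\to\infty$ gives $2\Rm(\smp)=\E\|X-\omega D\|^2_\Upsilon$, and the same holds for the constant weights $0$ and $1$. Since $\E[X\mid D]=(D-\mu)+b$,
\begin{equation}\label{eq:diff}
2\{\Rm(\smp)-\Rm(\pi_\cut)\}
=\E\big[\omega^2Q-2\omega\langle D,D-\mu\rangle_\Upsilon\big]-2\,\E\big[\omega\langle D,b\rangle_\Upsilon\big].
\end{equation}
The support of $D$ is $\range(\M)$, so the last term vanishes when $\M\Upsilon b=0$.

The map $D\mapsto\omega\Upsilon D$ is bounded and Lipschitz, and $\Pr(Q=\gamma)=0$. Write $D=\mu+\M^{1/2}\xi$ with $\xi$ standard normal, and integrate by parts in $\xi$:
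\[
\E\big[\omega\langle D,D-\mu\rangle_\Upsilon\big]
=\E\Big[\omega\Big(T-2\,\frac{D^\top\Upsilon\M\Upsilon D}{Q}\,\ind\{Q>\gamma\}\Big)\Big]
\ge\E\big[\omega(T-2\lambda\ind\{Q>\gamma\})\big].
\]
As $\omega Q\le\gamma$, and $\omega=1$ when $Q\le\gamma$, the first term on the right of \eqref{eq:diff} is at most
\[
(\gamma-2T+4\lambda)\,\E\omega-4\lambda\Pr(Q\le\gamma).
\]
This is negative, because $\gamma\le2T-4\lambda$, $\lambda>0$ (as $T>0$), and $0$ is in the support of $D$. That proves (i). Part (ii) follows from (i) and
\begin{equation}\label{eq:cutfull}
2\{\Rm(\pi_\cut)-\Rm(\pi_\full)\}=\E\|X\|_\Upsilon^2-\E\|Y\|_\Upsilon^2=T+\|b\|_\Upsilon^2-\|\I^{-1}\eta\|_\Upsilon^2,
\end{equation}
which is at most zero on $\mathcal{E}$. For the last assertion, note that $\M\Upsilon b=BW(\Upsilon_{12}-\I_{12}\I_{22}^{-1}\Upsilon_{22})\I_{22}^{-1}\eta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
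We first show that $\mu$ and $b$ can be chosen independently. For $\alpha\in\mathbb{R}^{d_1+d_2}$, the function $\delta=\alpha^\top\{s-(s_p,0)\}$ has $\E_0\delta=0$ and $\E_0[s_p\delta]=0$, and it gives
\[
\eta=\I\alpha-(\I_p\alpha_1,0),\qquad \mu=-BW\I_p\alpha_1,\qquad b=(0,\ \alpha_2+\I_{22}^{-1}\I_{21}\alpha_1).
\]
So $(\mu,b)$ takes every value in $\range(\M)\times(\{0\}\times\mathbb{R}^{d_2})$. Bounded $\delta$ give the same values. Indeed, the linear map $\delta\mapsto\E_0[\delta\,(1,s_p,s)]$ is continuous on $L^2$ and has finite rank, so a dense subspace has the same image as $L^2$.

As \eqref{eq:orth} fails, there is $b_0=(0,\beta)$ with $\M\Upsilon b_0\ne0$. Fix $\mu=\M\Upsilon b_0$ and put $U=\langle D,b_0\rangle_\Upsilon$, which has positive variance. The density of $N(\mu,\M)$ with respect to $N(0,\M)$ is proportional to $e^U$, and $\omega$ is an even function of $D$. Hence $\E[\omega U]$ is a positive multiple of the $N(0,\M)$-expectation of $\omega U\sinh U$, which is positive. Now take $b=-tb_0$ in \eqref{eq:diff}, an identity valid for all $\gamma>0$. The first term does not depend on $t$, and the last is $2t\,\E[\omega U]\to\infty$.
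\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Both posteriors of $u=\sqrt n\,\theta$ are Gaussian, with $O_p(1)$ means and non-random covariances that converge to
\[
\Var X=\begin{pmatrix}I_9&-I_9\\-I_9&2I_9\end{pmatrix},\qquad
\Var Y=\frac12\begin{pmatrix}I_9&-I_9\\-I_9&3I_9\end{pmatrix}.
\]
In particular Assumption~\ref{ass:tail} holds, and Lemma~\ref{lem:limit} applies. We have $D=(V,-V)$ with $V\sim N(m,I_9/2)$, and $b=(0,\beta)$. Here $m=-\E_0[y\delta]/2$ and $\beta=\eta_2=\E_0[y'\delta]$ can be set freely through the mean of $k$. Since $\omega\|\mu\|_\Upsilon^2\le2\gamma+2\|D-\mu\|_\Upsilon^2$, dominated convergence gives
\begin{equation}\label{eq:far}
\|\mu\|_\Upsilon^2\,\E\omega\to\gamma=1\qquad\text{as }\|\mu\|_\Upsilon^2=2m^\top Am\to\infty .
\end{equation}

(a) Take $\beta=0$, so that $\E Y=-\mu$. The expectation of $2nq$ under $\smp$ converges in law to
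\[
(1-\omega)\{\|X\|_\Upsilon^2+\tr\Upsilon\Var X\}+\omega\{\|Y\|_\Upsilon^2+\tr\Upsilon\Var Y\}.
\]
Given $D$, the first expression in braces exceeds the second by $\|D-\mu\|_\Upsilon^2-\|\mu\|_\Upsilon^2+T$ on average. Therefore
\begin{align*}
2\{\Rp(\smp)-\Rp(\pi_\cut)\}&=\E\big[\omega\,(\|\mu\|_\Upsilon^2-T-\|D-\mu\|_\Upsilon^2)\big],\\
2\{\Rp(\smp)-\Rp(\pi_\full)\}&=\E\big[(1-\omega)(\|D-\mu\|_\Upsilon^2+T-\|\mu\|_\Upsilon^2)\big].
\end{align*}
The first line tends to $1$ as $|m|\to\infty$, by \eqref{eq:far} and dominated convergence. The second is positive when $\|\mu\|_\Upsilon^2=T$, and such an $\eta$ belongs to $\mathcal{E}$.

(b) Let $F(m)=\E\omega$. By \eqref{eq:far}, $F(re_1)/F(re_2)\to1/2$ as $r\to\infty$, where $e_1,e_2$ are the first two coordinate vectors. So $F$ is not constant on large spheres, and there are $m$ with $2m^\top Am\ge T$ and $c\perp m$ such that
\[
0<c^\top\nabla F(m)=2\,\E[\omega\,c^\top(V-m)]=2\,\E[\omega\,c^\top V].
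\]
Take $\beta=tA^{-1}c$. Then $\langle\mu,b\rangle_\Upsilon=0$, so $\eta\in\mathcal{E}$ for all $t$, and \eqref{eq:cutfull} does not depend on $t$. The last term of \eqref{eq:diff} is $2t\,\E[\omega\,c^\top V]$. Both risk differences therefore tend to $+\infty$ with $t$.
\end{proof}

\subsection{Proofs of Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{lem:parts}]
Let $\varphi$ be Lipschitz and vanish off the ball. For each fixed $a$ we have $\int\nabla_v(\varphi e^{L_n})\dt v=0$. Divide by the normalizing constant of the conditional law and average over $a$:
\begin{equation}\label{eq:parts}
\Pi_n[\varphi\,\nabla_vL_n/\rho_n]=-\Pi_n[\nabla_v\varphi/\rho_n].
\end{equation}
Put $w=\chi(u)/\rho_n(u)$ on the ball and $w=0$ off it, and let $\sigma^2=\Pi_n[w|v|^2]$.

Take $\varphi=v_j\chi(u)$ in the $j$th coordinate of \eqref{eq:parts} and sum over $j$. Since $|v|\,|\nabla\chi|\le2$, we get $\Pi_n[w\,v^\top\nabla_vL_n]=O(1)$. Also $\Pi_n[w|a|^2]=O_p(1)$, because $\chi(u)\le\chi(a)$. Inserting the expansion of $\nabla_vL_n$ and using Cauchy--Schwarz,
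\[
\lambda_{\min}(H)\,\sigma^2\le\Pi_n[w\,v^\top Hv]\le O(1)+O_p(1)\,\sigma+o_p(1)\,\sigma^2 .
\]
So $\sigma=O_p(1)$, which gives the first claim and $\Pi_n[|u|\chi(u)]=O_p(1)$.

Now take $\varphi=\chi(u)$. The right side of \eqref{eq:parts} is $O(1/K_n)$, so $\Pi_n[w(Z_n-Ga-Hv)]=o_p(1)$. Since $|w-1|\le o(1)\chi(u)+\ind\{|u|>K_n\}$, replacing $w$ by $1$ changes this by $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Subtract from $\ell$ and $\ell_p$ their values at $\theta_0$. All bounds below hold with probability tending to one. Fix $r$, let $c$ be its constant for $\ell$, and put $\varepsilon=c/4$. By Assumption~\ref{ass:local} and Taylor's theorem, there is a neighbourhood $N_1\times N_2$ of $\theta_0$ on which $|\ell|,|\ell_p|\le\varepsilon n$ and both prior factors are bounded below. Hence $\int e^\ell\pi(\theta)\dt\theta$, $\int e^{\ell_p}\pi(\theta_1)\dt\theta_1$ and, uniformly in $\theta_1\in N_1$, $\int e^\ell\pi(\theta_2\mid\theta_1)\dt\theta_2$ are at least a constant times $e^{-\varepsilon n}$.

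On $|\theta-\theta_0|>r$, the full posterior density is therefore at most a constant times $e^{(3\varepsilon-c)n}\pi(\theta)=e^{-\varepsilon n}\pi(\theta)$, and so is the cut density when $\theta_1\in N_1$. The argument for the full posterior, applied to $\ell_p$, bounds the cut marginal off $N_1$ by $e^{-c'n}\pi(\theta_1)$ for some $c'>0$. By the two moment conditions, the integrals in Assumption~\ref{ass:tail} are exponentially small.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bock(1975)]{bock1975}
Bock, M.~E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 3, 209--218.

\bibitem[Carmona and Nicholls(2020)]{carmona2020}
Carmona, C. and G.~Nicholls (2020). Semi-modular inference: enhanced learning in multi-modular models by tempering the influence of components. \emph{Proceedings of AISTATS}, PMLR 108, 4226--4235.

\bibitem[Cheng et~al.(2019)]{cheng2019}
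Cheng, X., Z.~Liao and R.~Shi (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quantitative Economics} 10, 931--979.

\bibitem[Frazier and Nott(2023)]{fn2023}
Frazier, D.~T. and D.~J. Nott (2023). Posterior risk of modular and semi-modular Bayesian inference. arXiv:2301.10911. Numbering follows the revised version.

\bibitem[Frazier and Nott(2024)]{fn2024}
Frazier, D.~T. and D.~J. Nott (2024). Cutting feedback and modularized analyses in generalized Bayesian inference. \emph{Bayesian Analysis}. arXiv:2202.09968.

\bibitem[Green and Strawderman(1991)]{green1991}
Green, E.~J. and W.~E. Strawderman (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{Journal of the American Statistical Association} 86, 1001--1006.

\bibitem[Hansen(2016)]{hansen2016}
Hansen, B.~E. (2016). Efficient shrinkage in parametric models. \emph{Journal of Econometrics} 190, 115--132.

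\bibitem[Hansen(2017)]{hansen2017}
Hansen, B.~E. (2017). A Stein-like 2SLS estimator. \emph{Econometric Reviews} 36, 840--852.

\bibitem[Hausman(1978)]{hausman1978}
Hausman, J.~A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

\bibitem[Liu et~al.(2009)]{liu2009}
Liu, F., M.~J. Bayarri and J.~O. Berger (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. \emph{Bayesian Analysis} 4, 119--150.

\bibitem[Plummer(2015)]{plummer2015}
Plummer, M. (2015). Cuts in Bayesian graphical models. \emph{Statistics and Computing} 25, 37--43.

\bibitem[Pompe et~al.(2021)]{pompe2021}
Pompe, E., M.~J. Kasprzak and P.~E. Jacob (2021). Asymptotics of cut distributions and robust modular inference using Posterior Bootstrap. arXiv:2110.11149, revised version.

\bibitem[Rosa(2026)]{rosa2026}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

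\bibitem[Stein(1981)]{stein1981}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.

\bibitem[Woodroofe(1992)]{woodroofe1992}
Woodroofe, M. (1992). Integrable expansions for posterior distributions for one-parameter exponential families. \emph{Statistica Sinica} 2, 91--111.

\end{thebibliography}

\end{document}
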